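# Trading Communication for Team Size in Multi-target Path Planning on Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of non-communicating agents in a known Markov decision process (MDP) must visit $k$ target states in the least expected time. We show that additional agents can replace both communication and exponential computation. We assume only that $D$, the largest optimal expected time to reach a target from the start or from another target, is finite. In polynomial time, we construct a non-communicating team whose expected time is within $1+\varepsilon$ of the best non-communicating team of $m$ agents. Our team is larger by a factor polynomial in $1/\varepsilon$ and in the logarithm of the input size. With $O(m\varepsilon^{-2}\log^2k\,\log(kD/\varepsilon))$ agents, we come within $1+\varepsilon$ of the best *fully communicating* team of $m$ agents. A logarithmic increase cannot be avoided in either result. Matching two communicating agents can require $\Omega(\log(kD))$ non-communicating ones, and the non-communicating optimum is NP-hard to approximate within $(1-\beta)\ln k$ for every fixed $\beta>0$.

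## I. Introduction

Vehicles that work under water or on another planet often have to inspect many sites without exchanging messages. Nawaz and Ornik [1] model such a mission by an MDP in which $m$ agents leave a common state and must jointly visit $k$ targets. They assign each target to one agent, plan for each agent greedily, and analyze special graphs and clustered targets. They leave open suboptimality guarantees, the effect of the number of agents, and a joint treatment of assignment and planning. We study these questions on general MDPs.

Exact planning is intractable. For one agent, the optimal cover time is already PSPACE-complete to compute [2]. For one target, Jonáš et al. [3] prove hardness for both coordinated and autonomous teams. They also show that losing coordination can increase the expected time by an arbitrary factor. A guarantee against communicating teams on general MDPs must therefore give the non-communicating team some other resource. We give it more agents.

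Our main contribution is that a small increase in team size makes the problem solvable in polynomial time, with an arbitrarily small loss in expected time. Theorem 1 compares with communicating teams and increases the team by a factor $O(\varepsilon^{-2}\log^2k\,\log(kD/\varepsilon))$. Theorem 2 compares with non-communicating teams. Its factor is polylogarithmic in the input size for fixed $\varepsilon$, even when $D$ is exponentially large. Both results assume only that $D$ is finite. If agents can return to the start within a constant multiple of the optimal time, we also obtain an $O(\log^3k)$-approximation with no additional agents.

We complement the algorithms with two lower bounds. Theorem 3 shows that the factor $\log(kD)$ is necessary even with unlimited computation. Theorem 4 concerns meeting a deadline with probability close to one. Losing communication multiplies the required team size by at most about $\ln k$, and we show that it is NP-hard to tell whether the true factor is close to $1$ or close to $\ln k$.

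Constant-factor approximations are known for single-vehicle routing on deterministic directed graphs [4], [5]. Rohwedder and Zenklusen [6] extend submodular orienteering [7] to MDPs, with a trade-off between running time and approximation ratio. Orienteering maximizes the expected reward collected within a budget. The expected time to reach the *last* target also depends on very rare failures, which we have to control separately.

We use several established ideas. Independent repetition gives the logarithmic adaptivity gap for stochastic covering [8]. Subsampling a tour at logarithmically many scales goes back to [9]. Effective resistances and hitting times can be optimized by convex programming [10], [11], and symmetrizing a Markov chain gives a lower bound on its escape probabilities [12]. Our reduction starts from label cover, as do those for set cover [13], [14].

Sections II and III give the background and the problem. Section IV builds a randomized policy for one agent, and Section V assembles teams from it. Section VI proves the lower bounds, and Section VII lists what remains open.

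## II. Preliminaries

We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm.

### A. Markov Decision Process

An MDP $\mathcal M=(S,A,\mathcal T)$ has finite sets of states and actions. Action $a$ in state $s$ takes one time step and leads to $s'$ with probability $\mathcal T(s,a,s')$. The probabilities are rational, and $|\mathcal M|$ denotes the number of bits in the input. A *policy* may be randomized and may depend on the whole history. We fix an initial state $s_0$ and a set $\mathcal V\subseteq S\setminus\{s_0\}$ of $k\ge2$ targets. The *hitting time* $H_v$ is the first time at which an agent is at $v$.

### B. Teams and Cover Time

All agents start at $s_0$ and move simultaneously. Given their states and actions, their transitions are independent.

**Definition 1.** In a *communicating team*, the joint action may depend on the histories of all agents. In a *non-communicating team*, each agent uses only its own history and independent random choices. The *cover time* $C$ is the first time by which every target has been visited by some agent. The infima of $\mathbb E[C]$ over communicating and non-communicating teams of $m$ agents are $\mathrm{OPT}^{c}_m$ and $\mathrm{OPT}^{n}_m$, respectively.

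### C. Standard Results

We use the following facts.

- **(F1)** Suppose costs are positive and a goal can be reached almost surely. The least expected cost to reach it is attained by a stationary policy. The policy and its cost are computable in polynomial time [15].
- **(F2)** Suppose every policy terminates in bounded expected time. The vectors of expected state–action counts are exactly the nonnegative solutions of the flow conservation equations. Each is realized by choosing actions in proportion to their counts [16].
- **(F3)** Suppose a concave Lipschitz function has values and supergradients computable in polynomial time. Over a rational polytope, a feasible point within $\xi$ of the maximum can be found in time polynomial in the input size, the logarithm of the Lipschitz constant, and $\log(1/\xi)$ [17].
- **(F4)** A binomial variable $X$ with mean $\bar X$ satisfies $\mathbb P(X\ge(1+\varepsilon)\bar X)\le e^{-\varepsilon^2\bar X/3}$ for $0<\varepsilon\le1$, and $\mathbb P(X\le L)\le e^{-(\bar X-L)^2/(2\bar X)}$ for $L\le\bar X$.

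## III. Problem Formulation

Let $D$ be the maximum, over $u\in\mathcal V\cup\{s_0\}$ and $v\in\mathcal V$, of the least expected time to reach $v$ from $u$.

**Assumption 1.** $D$ is finite.

This follows from the irreducibility assumption of [1]. By (F1), $\log D$ is polynomial in $|\mathcal M|$. A *backup agent* visits the targets in a fixed order using optimal hitting policies. It finishes in expected time at most $kD$, so
$$1\le \mathrm{OPT}^c_m\le \mathrm{OPT}^n_m\le kD .$$

**Problem 1.** Given $\mathcal M$, $s_0$, $\mathcal V$, $m$ and a rational $\varepsilon\in(0,1]$, find a small non-communicating team whose expected cover time is at most $(1+\varepsilon)\mathrm{OPT}^n_m$, or at most $(1+\varepsilon)\mathrm{OPT}^c_m$.

We do not require each target to be visited by a designated agent. That requirement can only increase the expected cover time, and it can increase it greatly. For example, suppose every step leads to a uniformly random target. A designated agent needs expected time $k$ for just one target, while $k$ agents together cover all targets in expected time $O(\log k)$.

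The following observation reduces a team to a single agent.

**Proposition 1.** *Suppose a communicating team of $m$ agents has $\mathbb P(C\le T)\ge p$. Then some single-agent policy has $\mathbb P(H_v\le T)\ge p/m$ for every target $v$. Consequently, for $\varphi\in(0,1)$, a non-communicating team of $\lceil (m/p)\ln(k/\varphi)\rceil$ agents achieves $\mathbb P(C\le T)\ge1-\varphi$.*

*Proof.* The agent picks a member of the team uniformly at random, plays that member's role, and privately simulates the others. Its trajectory has the law of that member's trajectory. Some member visits $v$ by time $T$ with probability at least $p$, which proves the first claim. With $N$ independent copies, some target is missed with probability at most $ke^{-Np/m}$. ∎

This argument requires a good communicating policy, which we cannot compute. The next section provides an efficient substitute.

## IV. Randomized Policy for Single Agent

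Throughout this section, fix an integer $T\ge1$ and rationals $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $h=1+\lceil\log k\rceil$.

### A. Random Clock

The horizon $T$ may be exponential in $|\mathcal M|$, so we measure time with a small random clock. At each step, an independent coin makes the clock tick with probability $\rho$. Let $\zeta$ be the step at which it ticks for the $L$th time.

Put $L_0=\lceil6\varepsilon^{-2}\ln(1/\delta)\rceil$. If $T\le L_0$, take $L=T$ and $\rho=1$. Otherwise take $L=L_0$ and $\rho=L/((1+\varepsilon)T)$. Let $\tau=\lfloor\varepsilon T\rfloor+1$.

**Proposition 2.** *We have $\mathbb E[\zeta]=L/\rho\le2T$ and $\mathbb P(\zeta\ge T)\ge1/2$. Moreover, $\mathbb P(\zeta-1+\tau>(1+5\varepsilon)T)\le\delta$.*

*Proof.* The claims are immediate when $T\le L_0$, since then $\zeta=T$. Let $T>L_0$.

The number of ticks in $T$ steps has mean $L/(1+\varepsilon)$. By (F4), $\mathbb P(\zeta\le T)\le e^{-\varepsilon^2L/6}\le\delta$.

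The number of ticks in $\lceil(1+3\varepsilon)T\rceil$ steps has mean at least $(1+\varepsilon)L$. Hence $\zeta-1\le(1+3\varepsilon)T$, except with probability at most $e^{-\varepsilon^2L/4}\le\delta$. Finally, $T>1/\varepsilon$ gives $\tau\le2\varepsilon T$. ∎

### B. Marks and Conductance

We let the agent remember one target. Let $\mathcal V_o=\mathcal V\cup\{o\}$, where $o$ is a new symbol. An *extended state* $z=(s,c,u)$ consists of a state $s$, a clock reading $c\in\{0,\dots,L\}$ and a *label* $u\in\mathcal V_o$.

The process starts at $z_0=(s_0,0,o)$ and terminates when $c=L$. After any step that ends at a target $v$, including the last step, the agent may *mark* $v$. This sets its label to $v$.

Let $x(z,a)$ be the expected number of uses of action $a$ in a nonterminal state $z$. The expected number of arrivals at $(s',c',u)$, counted before marking, is
$$I(s',c',u)=\sum_{s,\,c<L,\,a}x((s,c,u),a)\,\mathcal T(s,a,s')\big(\rho\mathbf 1[c'=c+1]+(1-\rho)\mathbf 1[c'=c]\big).$$
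Let $b(z)$ be the expected number of arrivals at $z$ that are followed by a mark. The expected number of visits to $z=(s,c,u)$, counted after marking, is
$$\mu(z)=\mathbf 1[z=z_0]+I(z)-b(z)+\mathbf 1[s=u]\sum_{u'}b(s,c,u').$$

Let $\mathcal X$ be the polytope of pairs $(x,b)$ satisfying
$$x\ge0,\quad 0\le b\le I,\quad b(s,\cdot,\cdot)=0\ \text{ for } s\notin\mathcal V,\quad \sum_a x(z,a)=\mu(z)\ \text{ for nonterminal } z.$$
By (F2), every way of moving and marking gives a point of $\mathcal X$. Conversely, each point is realized by its *plain policy*, which chooses $a$ with probability $x(z,a)/\mu(z)$ and marks with probability $b(z)/I(z)$.

For $u\in\mathcal V_o$ and $v\in\mathcal V$, define
$$W(u,v)=\sum_c b(v,c,u),\qquad W(u,o)=\sum_s\mu(s,L,u).$$
List the marks of a run in order, and put $o$ at both ends. Then $W(u,u')$ is the expected number of times that $u'$ follows $u$ in this list. Therefore $W$ is balanced:
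$$w(u):=\sum_{u'}W(u,u')=\sum_{u'}W(u',u),\qquad w(o)=1. \tag{1}$$

**Definition 2.** For $f:\mathcal V_o\to\mathbb R$, let $\mathcal E(f)=\sum_{u,u'}W(u,u')(f(u)-f(u'))^2$. The *conductance* of a target $v$ is
$$\kappa_v=\tfrac12\min\{\mathcal E(f): f(v)=1,\ f(o)=0\}.$$

The minimum can be restricted to $0\le f\le1$. Thus $\kappa_v$ is a minimum of linear functions of $(x,b)$ with bounded coefficients, so it is concave and Lipschitz. Solving a linear system gives a minimizer $f$, and with it the value and a supergradient. Hence (F3) applies to $\kappa_v$.

The next result says that the conductances can match the hitting probabilities of any policy, up to a factor $4h^2$.

**Proposition 3.** *For every single-agent policy, some point of $\mathcal X$ satisfies $\kappa_v\ge \mathbb P(H_v\le T)/(4h^2)$ for all targets $v$ simultaneously.*

*Proof.* Run the policy independently of the clock. Let $v_1,\dots,v_\nu$ be the distinct targets visited by time $\zeta$, in order of first visit. Before the run, choose $j$ uniformly from $\{0,\dots,h-1\}$ and a residue $r$ uniformly modulo $2^j$. Mark $v_i$ at its first visit exactly when $i\equiv r\pmod{2^j}$, and make no other marks. This defines a point of $\mathcal X$.

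Fix $f$ with $f(v)=1$ and $f(o)=0$, and condition on $v_1,\dots,v_\nu$. Put $f_i=f(v_i)$ for $1\le i\le\nu$, and $f_i=0$ for $i\le0$. Given $j$, the target $v_i$ is marked with probability $2^{-j}$. Its predecessor in the list is then $v_{i-2^j}$, or $o$ if $i\le 2^j$. The conditional contribution to $\mathcal E(f)$ is therefore at least
$$\frac1h\sum_{j=0}^{h-1}E_j,\qquad\text{where } E_j=2^{-j}\sum_{i=1}^{\nu}(f_i-f_{i-2^j})^2 .$$

Suppose that $v=v_i$. Let $a_j$ and $a'_j$ be the averages of $f_l$ and of $f_{l-2^j}$ over $i-2^j<l\le i$. The Cauchy–Schwarz inequality gives $|a_j-a_j'|\le\sqrt{E_j}$. We also have $a_0=1$ and $a_{j+1}=(a_j+a'_j)/2$. Since $2^{h-1}\ge k$, we have $a'_{h-1}=0$. Telescoping gives
$$1\le\sum_{j=0}^{h-1}\sqrt{E_j}\le\Big(h\sum_{j=0}^{h-1}E_j\Big)^{1/2}.$$

So the contribution is at least $1/h^2$ whenever $H_v\le\zeta$. By Proposition 2, this event has probability at least $\mathbb P(H_v\le T)/2$. ∎

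### C. From Conductance to Hitting Probability

Under the plain policy, the clock reading carries information from one mark to the next. We remove this dependence. For $w(v)>0$, put $\beta_v(c)=\sum_u b(v,c,u)/w(v)$. The *shuffled policy* acts like the plain policy, except that after marking $v$ it redraws the clock reading from $\beta_v$.

**Proposition 4.** *Started at $z_0$, the shuffled policy terminates almost surely and visits each $z$ an expected $\mu(z)$ times. It marks each target $v$ with probability at least $\kappa_v$.*

*Proof.* Cut a run into *legs* at its marks. Under the plain policy, the law of a leg depends only on its first extended state. For a target $u$, the expected number of legs starting at $(u,c,u)$ is $w(u)\beta_u(c)$.

Consider a leg started at $(u,c,u)$ with $c$ drawn from $\beta_u$. By linearity, it is followed by $u'$ with probability $W(u,u')/w(u)$, where $u'=o$ means termination. It visits each state $z$ with label $u$ an expected $\mu(z)/w(u)$ times. The same holds for the initial leg, with $u=o$.

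Under the shuffled policy, every leg with label $u$ has this law, regardless of the past. The labels thus form a Markov chain with transition probabilities $W(u,u')/w(u)$, run from $o$ until it returns to $o$. The chain is irreducible on $\{u:w(u)>0\}$, because each such $u$ occurs with positive probability in a list that starts and ends with $o$. By (1), $w$ is its invariant measure with $w(o)=1$. Hence an excursion visits $u$ an expected $w(u)$ times. This proves the first two claims.

If $w(v)=0$, then $\kappa_v=0$ and there is nothing more to prove. Otherwise, let $g(u)$ be the probability that the chain started at $u$ reaches $v$ before $o$, with $g(u)=0$ when $w(u)=0$. Put
$$\Delta(u)=\sum_{u'}W(u,u')(g(u)-g(u')).$$
Then $\Delta$ vanishes outside $\{v,o\}$. By (1), $\sum_u\Delta(u)=0$ and $\mathcal E(g)=2\sum_ug(u)\Delta(u)$. Therefore
$$\kappa_v\le\tfrac12\mathcal E(g)=\Delta(v)=-\Delta(o)=\sum_{u'}W(o,u')g(u').$$
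The last sum is the probability of marking $v$. ∎

Shuffling may turn the clock back, so a run can last much longer than $T$. However, the plain and shuffled policies have the same expected visit counts. We can therefore use the plain policy to reach a typical state of the shuffled run quickly, and continue from there. Algorithm 1 does this.

> **Algorithm 1: Sortie**
>
> **Input:** a point of $\mathcal X$. Put $\theta=\tau/(\tau+\mathbb E[\zeta])$.
>
> 1. With probability $\theta$, go to line 3.
> 2. Draw $c_0$ uniformly from $\{0,\dots,L-1\}$. Follow the plain policy, tossing the clock's coin before each step. Stop when the clock reads $c_0$ and the coin shows a tick. Discard that toss.
> 3. From the current extended state, follow the shuffled policy with fresh coins. After it terminates, act arbitrarily.

**Proposition 5.** *Algorithm 1 satisfies $\mathbb P(H_v\le(1+5\varepsilon)T)\ge\varepsilon\kappa_v/3-\delta$ for every target $v$.*

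*Proof.* In line 2, the clock would leave each reading exactly once. So line 2 stops at a nonterminal state $z$ with probability $\rho\mu(z)/L=\mu(z)/\mathbb E[\zeta]$.

Let $\psi(z)$ be the probability that the shuffled policy, started at $z$, is at $v$ after one of its next $\tau$ steps. Let $\sigma\ge1$ be the first time at which a shuffled run from $z_0$ visits $v$, with $\sigma=\infty$ if it never does. Then $\psi(z_0)=\mathbb P(\sigma\le\tau)$.

By Proposition 4, the sum of $\mu(z)\psi(z)$ over nonterminal $z$ is the expected number of times in that run that are followed by a visit to $v$ within $\tau$ steps. If $\tau<\sigma<\infty$, the times $\sigma-\tau,\dots,\sigma-1$ all qualify. The sum is therefore at least $\tau\,\mathbb P(\tau<\sigma<\infty)$.

Since $(1-\theta)/\mathbb E[\zeta]=\theta/\tau$, the agent visits $v$ in the first $\tau$ steps of line 3 with probability
$$\theta\psi(z_0)+\frac\theta\tau\sum_z\mu(z)\psi(z)\ \ge\ \theta\,\mathbb P(\sigma<\infty)\ \ge\ \theta\kappa_v .$$
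We have $\theta\ge\varepsilon/3$, and line 2 takes at most $\zeta-1$ steps. Proposition 2 completes the proof. ∎

## V. Planning for Multiple Agents

In this section, Assumption 1 is in force. Unless stated otherwise, polynomial time means time polynomial in $|\mathcal M|$, $m$ and $1/\varepsilon$. The planning algorithms are deterministic, and the policies they return are randomized.

### A. Comparison with Communicating Teams

We first build a *main team* that finishes on time with high probability.

**Proposition 6.** *One can compute in polynomial time a single-agent policy with the following property. For every $\varphi\in(0,1)$, a team of $\lceil96\,mh^2\varepsilon^{-2}\ln(k/\varphi)\rceil$ agents running independent copies satisfies*
$$\mathbb P\big(C\le(1+11\varepsilon)\mathrm{OPT}^c_m\big)\ge1-\varphi .$$

*Proof.* Put $q=\varepsilon/(16mh^2)$ and $\delta=\varepsilon q/6$. For a given $T$, maximize $\min_v\kappa_v$ over $\mathcal X$ to within $q$. Accept $T$ if the returned point has $\min_v\kappa_v\ge q$. The polytope has size polynomial in $|\mathcal M|$, $L_0$ and $\log T$.

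Let $T^*=\lfloor(1+\varepsilon)\mathrm{OPT}^c_m\rfloor$. An optimal communicating team exists, by (F1) applied to the joint state and the set of visited targets. By Markov's inequality, it has $\mathbb P(C\le T^*)\ge\varepsilon/2$. Propositions 1 and 3 show that the maximum is at least $2q$ whenever $T\ge T^*$, so every such $T$ is accepted.

Binary search in $\{1,\dots,\lceil2kD\rceil\}$ finds an accepted $T$ such that $T=1$ or $T-1$ is rejected. In either case $T\le T^*$. By Proposition 5, the corresponding sortie satisfies
$$\mathbb P\big(H_v\le(1+5\varepsilon)T\big)\ge\frac{\varepsilon^2}{96mh^2}\quad\text{for all } v\in\mathcal V. \tag{2}$$
The claim follows from a union bound and $(1+5\varepsilon)(1+\varepsilon)\le1+11\varepsilon$. ∎

**Theorem 1.** *Under Assumption 1, one can compute in polynomial time a non-communicating team of*
$$O\big(m\,\varepsilon^{-2}\log^2k\,\log(kD/\varepsilon)\big)$$
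*agents with $\mathbb E[C]\le(1+\varepsilon)\mathrm{OPT}^c_m$.*

*Proof.* Take the main team with $\varphi=\varepsilon/(kD)$, and add a backup agent. The backup agent is independent of the main team, so
$$\mathbb E[C]\le(1+11\varepsilon)\mathrm{OPT}^c_m+\varphi kD\le(1+12\varepsilon)\mathrm{OPT}^c_m .$$
Replace $\varepsilon$ by $\varepsilon/12$. ∎

If returning to $s_0$ is cheap, the sorties can be made one after another.

**Corollary 1.** *Suppose also that $s_0$ can be reached from every state in expected time at most $R$. Then one can compute in polynomial time a non-communicating team of exactly $m$ agents with $\mathbb E[C]=O(\log^3k)\,(\mathrm{OPT}^c_m+R)$.*

*Proof.* Use (2) with $\varepsilon=1$, so that $T\le2\,\mathrm{OPT}^c_m$. Divide time into rounds of $\lceil2R\rceil+6T$ steps. In each round, every agent heads for $s_0$ and starts a fresh sortie on arrival.

Whatever its past, an agent arrives within $\lceil2R\rceil$ steps with probability at least $1/2$. After $i$ rounds, some target is therefore unvisited with probability at most $ke^{-i/(192h^2)}$. The expected number of rounds is $O(h^2\log k)$. ∎

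### B. Comparison with Non-communicating Teams

The factor $\log D$ in Theorem 1 can be polynomial in $|\mathcal M|$. We now reduce it when the benchmark does not communicate. Such a team misses a target with a probability that is a product over its agents. If the product is tiny, then either many agents have a fair chance of reaching the target, or some agents are nearly certain to reach it. Sorties handle the first case. In the second case, the nearly certain targets of each agent can be visited in a fixed order.

Let $\Lambda$ be the least power of two with $2^\Lambda\ge25k^4$.

**Proposition 7.** *Let $T\ge1$ be an integer and $\lambda\ge\Lambda$ a power of two. There is a procedure, polynomial in $|\mathcal M|$, $m$, $\log T$ and $\lambda$, that either reports failure or returns a non-communicating team of $O(m(\log^3k+\log\lambda))$ agents with*
$$\mathbb P(C>2^\lambda T)\le2^{-5\lambda}.$$
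*It does not report failure if some non-communicating team of $m$ agents has $\mathbb P(C>T)\le2^{-\lambda}$.*

We call the returned team a *reserve team*.

*Proof.* **Reliable routes.** The *levels* are $r=\Lambda,2\Lambda,4\Lambda,\dots,\lambda$. At level $r$, let each step cost $1/(2^rT)$, and allow the agent to give up at cost $1$. Let $d_r(u,v)$ be the least expected cost, starting from $u$, until the agent reaches $v$ or gives up. It is computable by (F1).

Define a directed graph $G_r$ on $\mathcal V\cup\{s_0\}$. It has an arc from $u$ to a target $v$ when $d_r(u,v)\le5\cdot2^{-r}$. Contract its strongly connected components, and add a sink with an arc from every component. A *route* is a path from $s_0$ to the sink in this acyclic network.

All targets in the components of a route lie on a walk in $G_r$ that starts at $s_0$ and has at most $k^2$ arcs. An agent that follows the optimal policies for these arcs has expected cost at most $5k^2\,2^{-r}\le2^{-r/2}$. Its cost is at least $1$ if it gives up or takes more than $2^rT$ steps. So it visits all these targets by time $2^\lambda T$, except with probability at most $2^{-r/2}$.

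**The program.** Put $a=8\Lambda mh^2$. Form $\mathcal X$ with horizon $T$, $\varepsilon=1$ and $\delta=1/(48a)$. For each level, let $y_r$ be a flow of value $m$ from $s_0$ to the sink. Write $y_r(v)$ for the flow through the component of $v$. Using (F3), maximize
$$\min_{v\in\mathcal V}\Big(a\kappa_v+2\sum_r r\,y_r(v)\Big) \tag{3}$$
over $\mathcal X$ and these flows, to within $\lambda/2$. Report failure if the returned point has value below $\lambda/2$.

**A feasible point.** Suppose that $m$ non-communicating agents have $\mathbb P(C>T)\le2^{-\lambda}$. Let $H_{i,v}$ be the hitting time of $v$ by agent $i$, and put
$$e_{i,v}=\min\{\lambda,\,-\log\mathbb P(H_{i,v}>T)\}.$$
By independence, $\sum_ie_{i,v}\ge\lambda$ for every $v$. We show that the two terms of (3) can be made to dominate the small and the large summands, respectively.

For $0\le e\le\Lambda$, concavity gives $e\le2\Lambda(1-2^{-e})$. Apply Proposition 3 to the policy of a uniformly chosen agent. The resulting point satisfies
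$$\sum_{i:\,e_{i,v}<\Lambda}e_{i,v}\le2\Lambda\sum_i\mathbb P(H_{i,v}\le T)\le a\kappa_v .$$

Next fix an agent $i$ and a level $r$, and let $U=\{v:e_{i,v}\ge r\}$. Following agent $i$ for $T$ steps and then giving up shows that $G_r$ has an arc from $s_0$ to every target in $U$.

Take distinct $u,v\in U$. The agent visits at least one of them by time $T$ with probability at least $1/2$. After exchanging their names if necessary, the event
$$F=\{H_{i,u}<H_{i,v},\ H_{i,u}\le T\}$$
has probability at least $1/4$. An agent placed at $u$ can sample a history up to $H_{i,u}$ conditioned on $F$, and then continue the policy of agent $i$. It fails to reach $v$ within $T$ steps with probability at most $\mathbb P(H_{i,v}>T)/\mathbb P(F)\le4\cdot2^{-r}$. Giving up at that point shows that $d_r(u,v)\le5\cdot2^{-r}$.

Thus $G_r$ contains a tournament on $U$. Every tournament has a Hamiltonian path, so a single route contains all of $U$. Let $y_r$ be the sum of these $m$ routes, one for each agent. If $e_{i,v}\ge\Lambda$, the largest level $r\le e_{i,v}$ satisfies $2r\ge e_{i,v}$. Hence
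$$\sum_{i:\,e_{i,v}\ge\Lambda}e_{i,v}\le2\sum_r r\,y_r(v).$$
The maximum of (3) is therefore at least $\lambda$, and the procedure does not report failure.

**Rounding.** Suppose the returned point has value at least $\lambda/2$. Let $48a$ agents run its sortie. By Proposition 5, they all miss $v$ up to time $6T\le2^\lambda T$ with probability at most $2^{1-16a\kappa_v}$.

By integrality of network flows, each level has an integer flow of value $64m$ that sends at least $\lfloor64y_r(v)\rfloor$ units through the component of every $v$. Such a flow can be found in polynomial time. Split it into $64m$ routes and give each route to one agent.

Since $\sum_r r/2\le\lambda$, the whole team misses $v$ up to time $2^\lambda T$ with probability at most $2^{-\Gamma}$, where
$$\Gamma=16a\kappa_v-1+\sum_r\frac r2\big(64y_r(v)-1\big)\ \ge\ 16\cdot\frac\lambda2-1-\lambda\ \ge\ 6\lambda .$$
A union bound over the $k\le2^\lambda$ targets gives the stated probability. The team has $48a+O(m\log\lambda)$ agents. ∎

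Algorithm 2 combines reserve teams whose failure probabilities decrease doubly exponentially. All agents start at time zero, so none needs to learn whether another has failed.

> **Algorithm 2: Main team with reserves**
>
> 1. Let $\lambda_0$ be the least power of two with $\lambda_0\ge\Lambda$ and $2^{-\lambda_0}\le\varepsilon$. Put $\lambda_j=2^j\lambda_0$. Let $J\ge0$ be least with $2^{\lambda_J}\ge kD$.
> 2. Build the main team with $\varphi=\varepsilon\,2^{-2\lambda_0}$.
> 3. For $B=1,2,4,\dots$, apply Proposition 7 with $\lambda=\lambda_j$ and $T=2^{\lambda_j}B$, for each $j=0,\dots,J$. Stop at the first $B$ for which no call reports failure.
> 4. Return the main team, these $J+1$ reserve teams, and one backup agent.

**Theorem 2.** *Under Assumption 1, one can compute in polynomial time a non-communicating team with $\mathbb E[C]\le(1+\varepsilon)\mathrm{OPT}^n_m$. With $\chi=\log\log(4kD)$, its size is*
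$$O\Big(m\big(\varepsilon^{-2}\log^2k\,\log(k/\varepsilon)+\chi\log^3k+\chi^2\big)\Big),$$
*which is $O\big(m\,\varepsilon^{-2}\log^4(|\mathcal M|/\varepsilon)\big)$.*

*Proof.* If $B>\mathrm{OPT}^n_m$, Markov's inequality and Proposition 7 show that no call in line 3 reports failure. The loop therefore stops with $B\le2\,\mathrm{OPT}^n_m$, after $O(\log(kD))$ iterations. Every $\lambda_j$ is $O(\log(kD/\varepsilon))$, so the running time is polynomial.

Let $F$ be the event that the main team has not covered $\mathcal V$ by time $T'=(1+11\varepsilon)\mathrm{OPT}^c_m$. Let $F_j$ be the event that reserve team $j$ has not done so by time $T_j=2^{2\lambda_j}B$. Let $C_b$ be the cover time of the backup agent. By considering the first team that meets its deadline, we obtain
$$C\le T'+T_0\mathbf 1_F+\sum_{j<J}T_{j+1}\mathbf 1_{F_j}+C_b\mathbf 1_{F_J}.$$
We have $T_{j+1}=2^{4\lambda_j}B$ and $\mathbb P(F_j)\le2^{-5\lambda_j}$. Also, $C_b$ is independent of $F_J$. Hence
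$$\mathbb E[C]\le T'+\varepsilon B+B\sum_{j\ge0}2^{-\lambda_j}+kD\,2^{-5\lambda_J}\le T'+4\varepsilon B\le(1+19\varepsilon)\mathrm{OPT}^n_m .$$

The main team accounts for the first term of the size bound. If $J=0$, that term also covers the single reserve team. Otherwise $\lambda_J\le2\log(kD)$, so $J+1$ and $\log\lambda_J$ are $O(\chi)$. This gives the other two terms. Finally, $\chi=O(\log|\mathcal M|)$. Replace $\varepsilon$ by $\varepsilon/19$. ∎

## VI. Lower Bounds on Team Size

In both constructions below, the uniformly random policy induces an irreducible Markov chain. They therefore satisfy the assumption of [1].

### A. Necessity of the Factor $\log(kD)$

**Theorem 3.** *Let $k\ge4$ be even, and let $\Delta$ be an integer with $k^4\le\Delta\le2^k$. There is an MDP with $k$ targets and $\Delta\le D\le2\Delta$ such that $\mathrm{OPT}^c_2\le k$, while $\mathrm{OPT}^n_N\ge\sqrt\Delta\ge k^2$ for every $N\le(\log\Delta)/10$.*

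*Proof.* The targets are $a_i$ and $b_i$ for $1\le i\le k/2$. From $s_0$, an agent chooses $a_1$ or $b_1$. For $i<k/2$, moving to the next pair takes two steps:

- From $a_i$, the agent enters an intermediate state and then chooses $a_{i+1}$ or $b_{i+1}$.
- From $b_i$, a fair coin sends the agent to one of two intermediate states. One leads to $a_{i+1}$ and the other to $b_{i+1}$.

The last pair leads to a waiting state, which returns to $s_0$ with probability $1/\Delta$ per step. Thus $\Delta\le D\le\Delta+2k$.

Two communicating agents go to $a_1$ and $b_1$. At each stage, the agent coming from $a_i$ observes the other's coin and takes the remaining target. They finish at time $k-1$.

Now consider $N$ non-communicating agents and the indices $i\le2N$. Let $q_{j,i}$ be the probability that agent $j$ misses $b_i$ on its first pass. For $i'<i$, the coins can keep an agent at $b_{i'},\dots,b_{i-1}$ and then send it to $a_i$. Therefore
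$$q_{j,i}\ge(1-q_{j,i'})\,2^{-(i-i')}.$$

Say that agent $j$ *favors* $i$ if $q_{j,i}<1/2$. An index that it does not favor has $-\log q_{j,i}\le1$. If $i'<i$ are consecutive favored indices, then $-\log q_{j,i}\le1+i-i'$. So the sum of $-\log q_{j,i}$ over all indices except the first favored one is at most $4N$.

At least $N$ indices are not the first favored index of any agent. One of them has $\sum_j-\log q_{j,i}\le4N$. All agents miss this $b_i$ on their first pass with probability at least $16^{-N}$.

In that event, some agent must leave the waiting state, which takes expected time at least $\Delta/N$. Hence $\mathbb E[C]\ge32^{-N}\Delta\ge\sqrt\Delta$. ∎

### B. Hardness of Approximation

Theorem 3 does not apply when the benchmark is itself non-communicating. In that case the obstacle is computational.

A *label cover* instance consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. Its *value* is the largest fraction of edges $e=(x,y)$ with $\pi_e(f(x))=g(y)$, over all labelings $f$ of $X$ and $g$ of $Y$.

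Dinur and Steurer [14, Corollary 1.4] prove the following for every constant $c>0$. For instances of size $n_0$ with alphabet size at most $n_0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-c}$.

Their instances may have weights and partial maps. We replace each edge of normalized weight $\omega$ by $\lceil\omega n_0^2\rceil$ copies, and send undefined labels to a new symbol private to that copy. This preserves value $1$ and increases any value by at most $2/n_0$. We may thus assume that there are $n$ unweighted edges, that the alphabets have size at most $2n$, and that the value is either $1$ or at most $\gamma=(\ln n)^{-5}$. We call these *yes-instances* and *no-instances*.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$. Every sufficiently large label cover instance can be transformed in polynomial time into an MDP with $k$ targets and a team size $m$, such that every agent returns to $s_0$ every four steps. With $T_0=4k/m$, the following hold.*

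1. *Some communicating team of $m$ agents has $\mathbb P(C\le(1+\alpha)T_0)\ge1-\alpha$ and $\mathbb E[C]\le(1+\alpha)T_0$.*
2. *For a yes-instance, some non-communicating team of $m$ agents satisfies the same two bounds.*
3. *For a no-instance, every non-communicating team of $N$ agents, where $m\le N\le m\ln k$, satisfies*
$$\mathbb P\Big(C\le(1-\alpha)\frac mN\,T_0\ln k\Big)\le\alpha .$$

*Proof.* Put $m=n^{\lceil12/\alpha\rceil}$ and $\ell=\lceil\ln^2n\rceil$, and regard $\Sigma_Y$ as a subset of $\mathbb Z_m$. For each $(e,b)\in E\times\mathbb Z_m$, create a *block* of $\ell$ targets and a gate state. Thus $k=nm\ell$ and $T_0=4n\ell$. An agent makes repeated *trips* of four steps:

1. At $s_0$ it chooses a shift $\sigma\in\mathbb Z_m$. It moves to a state $(\sigma,x)$, where $x$ is the endpoint in $X$ of a uniformly random edge.
2. It chooses $a\in\Sigma_X$. The environment draws a uniform edge $e'=(x,y)$ at $x$, and then a uniform edge $e$ at $y$. The agent moves to the gate of block $(e,\pi_{e'}(a)+\sigma)$.
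3. It moves to any target of its choice in that block.
4. It returns to $s_0$.

Whatever the agent does, each of $e'$ and $e$ is uniform on $E$. All asymptotics below are for $n\to\infty$ with $\alpha$ fixed.

**Claims 1 and 2.** Communicating agents choose uniform shifts, so every trip reaches a uniform block. They take distinct unvisited targets in each block for as long as any remain.

For a yes-instance with satisfying labelings $f$ and $g$, index the non-communicating agents by $\sigma\in\mathbb Z_m$. Agent $\sigma$ always chooses shift $\sigma$ and label $f(x)$. It reaches only the $n$ blocks $(e,g(y)+\sigma)$, where $y$ is the endpoint of $e$ in $Y$. Each block belongs to exactly one agent, which visits its targets in turn.

In both cases, after $\lceil(1+\alpha/2)n\ell\rceil$ trips per agent, the number of arrivals at each block is binomial with mean at least $(1+\alpha/2)\ell$. By (F4), some block receives fewer than $\ell$ arrivals with probability at most $nm\exp(-\Omega(\alpha^2\ell))=o(1)$. This gives the probability bound. Applying it to successive periods of the same length gives the bound on $\mathbb E[C]$.

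**Claim 3.** Let $r$ be the number of trips that reach their target by the stated time. For large $n$,
$$Nr\le(1-\alpha/2)\,k\ln k,\qquad r\le n\ell\ln k. \tag{4}$$
Let $q_{i,v}$ be the probability that agent $i$ visits $v$ in these trips. Let $A_i(e,b)$ be its expected number of arrivals at block $(e,b)$.

We first show that no agent can concentrate on a few blocks. Fix any function $G:E\to\mathbb Z_m$. Given an agent's history, its behavior on the next trip is a mixture of pairs $(\sigma,f)$ with $f:X\to\Sigma_X$. For each $y$, drawing a uniform edge $e$ at $y$ and taking $G(e)-\sigma$ gives a random labeling of $Y$, in which labels outside $\Sigma_Y$ satisfy no edge. So the trip reaches a block of the form $(e,G(e))$ with probability at most $\gamma$.

It follows that $\sum_e\max_bA_i(e,b)\le\gamma r$. We also have $\sum_bA_i(e,b)=r/n$ for each $e$. Within a block, the numbers $q_{i,v}$ sum to at most $A_i(e,b)$. By (4),
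$$\sum_{i,v}q_{i,v}^2\le\sum_{i,e,b}A_i(e,b)^2\le\frac{\gamma Nr^2}{n}\le\gamma\,k\ell\ln^2k=o(k). \tag{5}$$

Call a target $v$ *weak* if $\sum_iq_{i,v}^2\le1/4$ and $\sum_iq_{i,v}\le(1-\alpha/4)\ln k$. Since $\sum_{i,v}q_{i,v}\le Nr$, Markov's inequality with (4) and (5) shows that at least $\alpha k/8$ targets are weak.

For a weak $v$, every $q_{i,v}$ is at most $1/2$. Since $1-q\ge\exp(-q-q^2)$ for $q\le1/2$, the probability that the team misses $v$ is
$$p_v=\prod_i(1-q_{i,v})\ge\tfrac12k^{\alpha/4-1}. \tag{6}$$

It remains to control correlations. Let $c_i(u,v)$ be the probability that agent $i$ visits both $u$ and $v$, and put $c(u,v)=\sum_ic_i(u,v)$. An agent visits at most $r$ targets, so $\sum_uc(u,v)\le r\ln k$ for every weak $v$.

Join two weak targets when $c(u,v)>1/\ln k$. This graph has maximum degree at most $r\ln^2k\le n^2-1$. It therefore has an independent set $U$ of size at least $\alpha k/(8n^2)$. Let $Z$ count the missed targets in $U$. By (6) and $k^{\alpha/4}\ge n^3$, we have $\mathbb E[Z]\ge\alpha n/16$.

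For distinct $u,v\in U$, agent $i$ misses both with probability
$$1-q_{i,u}-q_{i,v}+c_i(u,v)\le(1-q_{i,u})(1-q_{i,v})\big(1+4c_i(u,v)\big).$$
The agents are independent, so the team misses both with probability at most $p_up_v\exp(4/\ln k)$. Chebyshev's inequality now gives
$$\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{\mathbb E[Z]^2}\le\frac1{\mathbb E[Z]}+\exp(4/\ln k)-1=o(1).$$
This proves Claim 3. ∎

**Corollary 2.** *For every fixed $\beta\in(0,1)$, each of the following is NP-hard to approximate within $(1-\beta)\ln k$: the value $\mathrm{OPT}^n_m$, and the least number of non-communicating agents that cover $\mathcal V$ by a given deadline with probability at least $1/2$.*

*Proof.* Yes-instances have $\mathrm{OPT}^n_m\le(1+\alpha)T_0$, and no-instances have $\mathrm{OPT}^n_m\ge(1-\alpha)^2T_0\ln k$. For the deadline $(1+\alpha)T_0$, yes-instances need at most $m$ agents. No-instances need more than $\frac{1-\alpha}{1+\alpha}m\ln k$. Take $\alpha$ small enough. ∎

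Theorem 4 also limits planners that output a team instead of a value. Suppose a polynomial-time planner multiplies the team size by $K\ge1$ and the expected time $\mathrm{OPT}^n_m$ by at most $K'\ge1$, where $KK'\le(1-\beta)\ln k$. For small $\alpha$, Markov's inequality shows that on yes-instances its team meets the deadline in Claim 3 with probability at least $\beta/2>2\alpha$. If its policies run in polynomial time per step, simulation separates the two cases and gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, Claims 1 and 3 show, with no complexity assumption, that the leading factor $\ln k$ in Proposition 1 cannot be reduced as the required success probability approaches one.

## VII. Conclusion and Future Work

We studied joint coverage by non-communicating agents on any MDP with finite $D$. For fixed $\varepsilon$, a polylogarithmic increase in team size permits polynomial-time planning within $1+\varepsilon$ of the non-communicating optimum. An increase by $O(\log^2k\,\log(kD))$ suffices to come within $1+\varepsilon$ of the communicating optimum. The factor $\log(kD)$ is necessary for the second comparison, and NP-hardness forces a logarithmic factor in the first.

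The upper and lower bounds do not meet. Theorem 1 exceeds its lower bound by the factor $\log^2k$ from Proposition 3. We also do not know whether the terms in $\log\log D$ can be removed from Theorem 2. Our results are theoretical, and the practical cost of solving the convex programs remains to be tested.
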